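# The Price of Coalition Stability in Model-Free Scheduling of Energy Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Threshold Pricing Rule of Jeon, Tong, and Zhao schedules electric vehicle charging in a net-metered energy community without a model of the future, and no single household gains by leaving. We ask what it costs to retain *groups*, which can leave and run the same rule on their own. We consider model-free state-feedback rules for $N$ households with hard deadlines, a common charging-rate limit, and sessions of at most $\bar T$ intervals. Any division of the bill is allowed. A rule's *guarantee* is its worst-case self-consumed renewable energy as a fraction of the clairvoyant optimum. For $\bar T\le 3$, a stable rule has guarantee one. For $\bar T\ge 4$ and a horizon of at least six intervals, every deterministic stable rule has guarantee $O(N^{-1/2})$, and $O(1/N)$ once the horizon reaches $2\log_2N+3$. Randomization removes this decay, although energy is divisible and costs are convex. A lottery over stable rules, with assigned schedules and ex post prices, guarantees $2/\bar T$ in expectation. This is exactly optimal for even $\bar T$ and $N>\bar T/2$. Finally, for $\bar T\ge4$, the optimal three-zone scheduling structure is compatible with stability against a given family of groups if and only if the family is laminar.

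## I. Introduction

We study the stability of energy communities that coordinate deferrable demand, with electric vehicle (EV) charging as the prototype. Under Net Energy Metering (NEM), a community buys its net import at a rate $\pi^+$ and sells its net export at a lower rate $\pi^-$. It saves money by charging one member's EV with another member's solar surplus.

Jeon, Tong, and Zhao [1] showed that optimal centralized scheduling has three zones. The community charges as little as deadlines permit when generation is low, as much as possible when generation is high, and exactly the generated amount in between. Their Threshold Pricing Rule (TPR) posts $\pi^+$ in the first zone, $\pi^-$ in the second, and the NEM tariff in between. The induced schedule is *model-free*: it depends on the current state and on no distribution or forecast. TPR is also individually rational.

A member, however, need not leave alone. Suppose one household generates $3/2$ units now, nothing is generated later, and two EVs each need one unit within two intervals, at a rate of at most one. TPR posts the NEM tariff, both EVs wait, and the community imports two units. If the generator leaves with one EV and runs TPR, that EV charges at once. Total imports fall to one unit, so no rebate scheme can hold the original community together.

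Can a better model-free rule keep every group from leaving, and how much renewable energy must it give up?

The difficulty is that a rule competes with its own copies. Any improvement in how it serves a small community raises what a large community must deliver to the same people. A planner with a model meets this standard by optimizing, since a merged community can imitate its parts. A model-free rule must match every possible split under every future, with a single decision now.

### A. Related works

Stability against groups is established for several community models. Chakraborty et al. [3] give a core allocation under NEM for fixed consumption. Alahmed and Tong prove group rationality of dynamic NEM [4] and balancedness of the associated games [5] for price-responsive loads without deadlines. Han et al. [6] treat storage with known profiles. In these works, a coalition either does not coordinate or solves its scheduling problem optimally. The latter is the setting of Owen's duality argument [7], which we also use. Vaishampayan and Kamgarpour [8] study stable partitions under forecast errors and grid constraints. For deferrable demand, [1] and its sequel [2] prove individual rationality and do not treat groups.

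In deadline scheduling, it is classical that rate limits rule out a causal policy that is optimal on every sample path [9], [10]. This does not settle stability, because breakaway groups have the same handicap. Pathwise optimality is possible with a common window, as shown by Nayyar et al. [11]. Xu, Pan, and Tong [12] identify a partial priority order, less laxity and longer remaining processing time. Our lottery combines a priority index based on that order with the classify-and-randomly-select technique [13]. Our nested rule applies the uniform rationing rule [14] along a tree. The stabilizing role of hierarchies is known in cooperative games [15].

We know of no earlier bound on the efficiency of online charging under stability against groups.

### B. Summary of results and contributions

All results concern model-free state-feedback rules, with breakaway groups running the same rule.

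*1) Deterministic stable rules have vanishing guarantees.* With sessions of four intervals and a horizon of six, the guarantee tends to zero as the population grows (Theorem 1). This holds even if we require only individual rationality and that splitting a community never lowers the total bill.

*2) The optimal guarantee under randomization.* The Deadline Lottery coordinates two adjacent deadlines out of every $\bar T$. It is stable for every draw and every sample path, and it guarantees $2/\bar T$. For $N>\lfloor\bar T/2\rfloor$, no stable lottery exceeds $1/\lfloor\bar T/2\rfloor$ (Theorem 2). For $\bar T\le3$, the same construction gives a deterministic stable rule that is optimal on every path.

*3) The groups that three-zone scheduling can retain.* Suppose only certain groups can leave, and $\bar T\ge4$. A stable rule with the three-zone structure exists exactly when any two of these groups are nested or disjoint. It then guarantees at least $1/2$ (Theorem 3).

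## II. Problem Formulation

We use the price-inelastic model of [1], with households $[N]$, intervals $[T]$, and $2\le\bar T\le T$. The charging limit is normalized to one. We write $z^+=\max\{z,0\}$, and $[z]_a^b$ for the projection of $z$ onto $[a,b]$.

### A. Household demand and energy resources

A *session* consists of a window $W\subseteq[T]$ of at most $\bar T$ consecutive intervals and a demand $D\in[0,|W|]$. Its *deadline* is the last interval of $W$. The windows of one household are disjoint. A *sample path* lists all sessions and all net renewable generations $g_{i,t}\in\mathbb R$.

The state of household $i$ is $(d_{i,t},\tau_{i,t},g_{i,t})$, where $d$ is the remaining demand and $\tau$ is the number of remaining intervals, including the current one. A household in state $(0,0,0)$ is *idle*. During a session, the charging amount must satisfy

$$m_{i,t}:=(d_{i,t}-\tau_{i,t}+1)^+\le c_{i,t}\le M_{i,t}:=\min\{d_{i,t},1\}.$$

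Outside sessions, $m_{i,t}=M_{i,t}=0$. Net consumption is $z_{i,t}=c_{i,t}-g_{i,t}$. A set in a subscript denotes a sum, as in $z_{S,t}=\sum_{i\in S}z_{i,t}$.

### B. Rules, costs, and guarantees

A *rule* is a sequence of maps, one for each $t$, from the current states of all households to feasible charging amounts. A community $S\subseteq[N]$ runs the rule with nonmembers recorded as idle. TPR, together with its household response, is a rule. A *lottery* is a distribution over rules, drawn once, independently of the sample path, and used by all communities.

The NEM payment is $P_{\boldsymbol\pi}(z)=\max\{\pi^+z,\pi^-z\}$. On a given path, the bill, import, and self-consumption of $S$ are

$$\mathcal C(S)=\sum_tP_{\boldsymbol\pi}(z_{S,t}),\qquad I(S)=\sum_t z_{S,t}^+,\qquad R(S)=\sum_t\min\{c_{S,t},g_{S,t}^+\}.$$

Both $\sum_tz_{S,t}$ and $I(S)+R(S)$ are independent of the schedule, and

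$$\mathcal C(S)=\pi^-\sum_tz_{S,t}+(\pi^+-\pi^-)I(S).\tag{1}$$

Minimizing the bill is therefore the same as maximizing $R(S)$. Let $R^*(S)$ be the maximum when the path is known in advance.

**Definition 1 (Guarantee).** The guarantee of a rule or lottery is the largest $\rho\in[0,1]$ such that $\mathbb E R(S)\ge\rho R^*(S)$ for every $S$ and every sample path. The expectation is over the draw.

The stand-alone policy $c_{i,t}=[g_{i,t}]_{m_{i,t}}^{M_{i,t}}$ minimizes a single household's NEM bill on every path [1, proof of Proposition 1]. Denote its import by $I_i^{\rm NEM}$.

### C. Stability constraints

**Definition 2 (Stability).** A rule is *stable* if, on every sample path, $I(\{i\})=I_i^{\rm NEM}$ for all $i$, and every community $S$ has payments $(b_i)_{i\in S}$ with

$$\sum_{i\in S}b_i=\mathcal C(S),\qquad \sum_{i\in U}b_i\le\mathcal C(U)\quad\text{for all }U\subseteq S.$$

A lottery is stable if every rule it can draw is stable.

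Payments may be personalized and computed ex post. Requiring stability on every path amounts to requiring it in expectation under every stochastic model, since a model with time-varying laws can concentrate on one path.

By (1), stability implies

$$I(S)\le\sum_{i\in S}I_i^{\rm NEM},\tag{2}$$

$$I(S)\le\sum_kI(S_k)\quad\text{for every partition }\{S_k\}\text{ of }S.\tag{3}$$

Our upper bounds use only these two conditions. Condition (2) already follows from individual rationality and revenue adequacy, so TPR satisfies it. Condition (3) says that splitting never pays.

### D. Model assumptions

- **A1)** Deadlines are hard and reported truthfully. In [1], completion is enforced by a penalty exceeding the retail rate.
- **A2)** The resulting schedule is model-free. This excludes mechanisms whose households respond to prices using forecasts.
- **A3)** Coordinators are non-profit, so a breakaway group pays exactly its utility bill.

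## III. Limits of Deterministic Scheduling

Stand-alone scheduling with a shared meter is stable [3], but it never moves charging toward a neighbor's surplus, and its guarantee is zero. In a large population, no deterministic stable rule has a much better guarantee.

**Theorem 1 (Vanishing guarantee).** *Let $\bar T\ge4$, $T\ge6$, and $N\ge5$. Put $n=\lfloor(N-3)/2\rfloor$ and $K=\lfloor T/2\rfloor-1$. Every deterministic rule satisfying (2) and (3) has guarantee*

$$\rho\le n^{-1+1/K}.$$

*In particular, $\rho\le n^{-1/2}$, and $\rho\le2/n$ if $T\ge2\log_2N+3$.*

See Appendix A for the proof. An EV that receives early surplus finishes sooner and frees its owner's later generation for an urgent neighbor. The meter nets this energy whether or not the rule intends it. A large community must match the split in which this happens, and also the split in which the early surplus went to other EVs. It can match both only by having absorbed strictly more surplus at the start. Each added EV thus forces more absorption from the same finite surplus, which is possible only if $\rho$ is small.

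## IV. The Deadline Lottery and Its Properties

### A. The pooling rule

Call $\Gamma\subseteq\mathbb Z$ *narrow* if any two of its elements that differ by at most $\bar T-2$ differ by at most one. Define

$$\varphi_\tau(e)=\int_0^e\big(2\lceil y\rceil-\tau\big)\,dy .$$

**Definition 3 (Pooling rule).** Sessions with deadlines in $\Gamma$ are *pooled*. In each interval:

1. All other sessions follow the stand-alone policy. Let $h$ be the community's net generation minus their total charging.
2. Pooled sessions receive the total $[h]_{\sum m_i}^{\sum M_i}$, where the sums are over pooled sessions.
3. This total is divided to minimize $\sum_i\varphi_{\tau_i}(d_i-c_i)$ subject to $m_i\le c_i\le M_i$. Ties are broken lexicographically.

Step 3 is greedy. After the mandatory amounts, energy goes to the largest current value of $2\lceil d\rceil-\tau$, which is remaining processing time minus laxity.

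The *Deadline Lottery* draws $\sigma$ uniformly from $[\bar T]$ and uses the narrow set $\Gamma=\{\sigma,\sigma+1\}+\bar T\mathbb Z$.

### B. Stability

**Proposition 1 (Stability of pooling).** *Let $\Gamma$ be narrow. For every community and sample path, there are prices $\psi_t\in\{\pi^-,\pi^+\}$ such that the payments $b_i=\sum_t\psi_tz_{i,t}$ satisfy Definition 2 and balance the budget in each interval. Moreover, no rescheduling of the pooled sessions lowers the bill, even with the path known in advance.*

The proof is given in Appendix A. The price is $\pi^+$ when the community imports and $\pi^-$ when it exports. A balanced interval is assigned one of the two rates by a backward pass at the end of the horizon. Unlike TPR, the coordinator assigns the pooled schedules and settles afterward.

### C. Optimality

**Theorem 2 (Optimal guarantee).** *Let $L=\lfloor\bar T/2\rfloor$.*

*(a) The Deadline Lottery is stable and has guarantee at least $2/\bar T$. For $\bar T\le3$, the pooling rule with $\Gamma=\mathbb Z$ is stable and has guarantee one.*

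*(b) Let $N\ge L+1$. If every rule in a lottery satisfies (2), and (3) holds in expectation over the draw, then the guarantee is at most $1/L$.*

*Hence, for even $\bar T$ and $N>\bar T/2$, the optimal guarantee of a stable lottery is exactly $2/\bar T$.*

The proof, in Appendix A, also quantifies the incentive to leave. Under (2) alone, a guarantee of $\rho$ implies a path on which two households save at least $\rho L$ times as much as their entire community does. Savings here are expected savings relative to stand-alone NEM.

Averaging the lottery's schedules gives a feasible schedule whose bill is no larger, by convexity. Averaging also lowers the bills of breakaway groups, so it need not preserve stability. Theorem 1 shows that, for large $N$, no deterministic rule can replace the draw.

For scale, the simulations of [1] use $T=96$ and sessions of up to $\bar T=24$ intervals. The optimal stable guarantee is then $1/12$ for every $N\ge13$. With $N=203$, every deterministic stable rule guarantees less than $1.2\%$.

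## V. Nested Communities

In practice, only some groups may be able to leave, such as a building or a street. Let $\mathcal F$ be a family of nonempty subsets of $[N]$ that contains $[N]$ and all singletons. A rule is *$\mathcal F$-stable* if Definition 2 holds with $S$ and $U$ restricted to $\mathcal F$. The family is *laminar* if any two of its sets are nested or disjoint.

A *three-zone rule* always charges the total $c_{S,t}=[g_{S,t}]_{m_{S,t}}^{M_{S,t}}$. This is the form of the optimal centralized policy [1, Theorem 1].

**Theorem 3 (Laminar families).** *For $\bar T\ge4$, the following are equivalent.*

1. *$\mathcal F$ is laminar.*
2. *Some three-zone rule is $\mathcal F$-stable.*
3. *Some $\mathcal F$-stable rule charges every EV at its maximum whenever $g_{S,t}>M_{S,t}$, as TPR does.*

*Every three-zone rule has guarantee at least $1/2$.*

The rule constructed in Appendix A lets each subgroup balance itself first. Its parent then adjusts charging only toward the parent's own balance. When two groups cross, a generator in their intersection would have to supply the same energy to both.

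## VI. Conclusions

TPR shows that a model-free schedule can retain every individual. Retaining every group is much more costly once sessions last four intervals. Deterministic guarantees vanish as the population grows, and the best randomized guarantee in a large population is $2/\bar T$ for even $\bar T$. Restricting exit to nested groups restores a guarantee of $1/2$.

These are worst-case results, and losses under a particular stochastic model may be much smaller. Three questions remain open. For odd $\bar T\ge5$, we locate the randomized optimum only between $2/\bar T$ and $2/(\bar T-1)$. We do not show that a deterministic stable rule attains order $1/N$. We also do not know whether prices posted in real time can achieve the lottery's guarantee with stability.

## References

[1] M. Jeon, L. Tong, and Q. Zhao, "Price-based distributed scheduling of flexible demands in energy communities," arXiv:2607.15570, 2026.

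[2] M. Jeon, L. Tong, and Q. Zhao, "Threshold pricing for distributed scheduling of flexible demands in energy communities," arXiv:2608.27174, 2026.

[3] P. Chakraborty, E. Baeyens, P. P. Khargonekar, K. Poolla, and P. Varaiya, "Analysis of solar energy aggregation under various billing mechanisms," *IEEE Trans. Smart Grid*, vol. 10, no. 4, 2019.

[4] A. S. Alahmed and L. Tong, "Dynamic net metering for energy communities," *IEEE Trans. Energy Markets, Policy Regul.*, vol. 2, no. 3, 2024.

[5] A. S. Alahmed and L. Tong, "Resource sharing in energy communities: A cooperative game approach," arXiv:2311.18792, 2023.

[6] L. Han, T. Morstyn, and M. McCulloch, "Incentivizing prosumer coalitions with energy management using cooperative game theory," *IEEE Trans. Power Syst.*, vol. 34, no. 1, 2019.

[7] G. Owen, "On the core of linear production games," *Math. Programming*, vol. 9, 1975.

[8] S. Vaishampayan and M. Kamgarpour, "Uncertainty and autarky: Cooperative game theory for stable local energy market partitioning," arXiv:2603.05169, 2026.

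[9] M. L. Dertouzos and A. K. Mok, "Multiprocessor online scheduling of hard-real-time tasks," *IEEE Trans. Softw. Eng.*, vol. 15, no. 12, 1989.

[10] A. Subramanian, M. Garcia, D. Callaway, K. Poolla, and P. Varaiya, "Real-time scheduling of distributed resources," *IEEE Trans. Smart Grid*, vol. 4, no. 4, 2013.

[11] A. Nayyar, M. Negrete-Pincetic, K. Poolla, and P. Varaiya, "Rate-constrained energy services: Allocation policies and market decisions," arXiv:1409.7034, 2014.

[12] Y. Xu, F. Pan, and L. Tong, "Dynamic scheduling for charging electric vehicles: A priority rule," arXiv:1602.00372, 2016.

[13] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén, "Competitive non-preemptive call control," in *Proc. SODA*, 1994.

[14] Y. Sprumont, "The division problem with single-peaked preferences: A characterization of the uniform allocation rule," *Econometrica*, vol. 59, no. 2, 1991.

[15] G. Demange, "On group stability in hierarchies and networks," *J. Polit. Econ.*, vol. 112, no. 4, 2004.

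## Appendix A. Proofs

In the constructions below, generation is zero and there are no sessions except as specified. We begin by showing that a community can always fall back on its members' stand-alone schedules.

**Lemma 1 (Dissolution).** *Let a rule satisfy (2), and consider any state of a community $S$ in interval $t$.*

*(a) The import of $S$ from $t$ onward is at most the sum of its members' imports under any feasible stand-alone schedules from that state.*

*(b) If $g_{i,t}\ge m_{i,t}$ for all $i\in S$, then $S$ does not import in $t$.*

*(c) If $g_{i,t}\ge M_{i,t}$ for all $i\in S$, then $c_{i,t}=M_{i,t}$ for all $i\in S$.*

*Proof.* Consider the path on which everyone is idle before $t$, the current pairs $(d_{i,t},\tau_{i,t})$ arrive as new sessions in $t$, and everything else from $t$ onward is unchanged. The rule acts identically on the two paths from $t$ onward, so (2) gives (a).

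The action in $t$ does not depend on the continuation, which we may therefore choose freely. Take no further arrivals. For (b), let every member generate one unit in each later interval, so that stand-alone imports are zero. For (c), let there be no later generation. Stand-alone imports then total $\sum_i(d_{i,t}-M_{i,t})$, whereas $S$ imports at least $\sum_i(d_{i,t}-c_{i,t})$. ∎

### A. Proof of Theorem 1

Assume $\rho>0$. Take $t\le T-3$, a household $s$, a set $B\not\ni s$, and $G\in(0,1]$. Let $f_t(s,B,G)$ be the total charging in interval $t$ when $s$ has state $(0,0,G)$, each member of $B$ has state $(2,4,0)$, and everyone else is idle.

Lemma 1(b) gives $f_t\le G$. If $B\ne\emptyset$ and nothing else is generated, then $R=f_t$ and $R^*=G$, so $f_t\ge\rho G$. Hence

$$\phi_t:=\inf\{f_t(s,B,G)/G:\ |B|=n,\ s\notin B,\ 0<G\le1\}\in[\rho,1].$$

We claim that, for $t\le T-5$, $|B|<n$, and $j\notin B\cup\{s\}$,

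$$f_t(s,B\cup\{j\},G)\ge f_t(s,B,G)+\rho G\,\phi_{t+2}.\tag{4}$$

*Step 1 (Two paths).* Put $J=B\cup\{j\}$ and $\epsilon=\rho G$, and abbreviate $f(\cdot)=f_t(s,\cdot,G)$. Since $N\ge2n+3$, we can choose $n+2$ further households: $s'$, $u$, and a set $B'$ of size $n$. Number the intervals $t,\dots,t+5$ as $1,\dots,6$, and write sessions as (demand, length).

| Interval | Events |
|---|---|
| 1 | $s$ generates $G$. Each member of $J$ starts a session $(2,4)$. |
| 2 | Each member of $J$ generates 1. |
| 3 | $j$ generates 1 and $s'$ generates $\epsilon$. Household $u$ starts a session $(\epsilon,1)$. Each member of $B'$ starts a session $(2,4)$. |
| 4, path (a) only | Each member of $J\cup B'$ generates 1. |
| 5 and 6, path (b) only | Each member of $B'$ generates 1 in each interval. |

Let $S=\{s,s',u\}\cup J\cup B'$, and let $Y$ be the total that $S$ charges to $B'$ in interval 3. The paths agree through interval 3, so $Y$ is the same on both.

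*Step 2 (Path (a) bounds $Y$ from below).* Split $S$ into $\{s,j,u\}$, $\{s'\}\cup B'$, and the singletons of $B$.

The part $\{s,j,u\}$ imports nothing. In interval 1, it charges $j$ by an amount in $[\epsilon,G]$. In interval 2, it charges one more unit, by Lemma 1(c). In interval 3, the remaining demands of $j$ and $u$ total at most $(1-\epsilon)+\epsilon=1$, which $j$ generates. In interval 4, $j$ again generates one unit.

The singletons of $B$ import nothing, because they generate in intervals 2 and 4.

The part $\{s'\}\cup B'$ charges $y=f_{t+2}(s',B',\epsilon)\le1$ in interval 3 without importing. Each of its EVs can use one unit of its own generation in interval 4. By Lemma 1(a), this part imports at most $n-y$.

In $S$, the EVs of $B'$ receive at most $Y+n$ by the end of interval 4, and nothing is generated afterward. Thus $I(S)\ge n-Y$, and (3) gives

$$Y\ge y\ge\epsilon\,\phi_{t+2}.\tag{5}$$

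*Step 3 (Path (b) bounds $Y$ from above).* Split $S$ into $\{s\}\cup B$, $\{j\}$, $\{u,s'\}$, and the singletons of $B'$. The first part charges $f(B)\le G$ in interval 1, and each of its EVs can use one unit of its own generation in interval 2. It imports at most $|B|-f(B)$ by Lemma 1(a). The other parts import nothing.

In intervals 1–4, the community $S$ charges at least $2|J|+\epsilon+Y$. Its self-consumption in these intervals is at most $f(J)$, $|J|$, $1+\epsilon$, and $0$, respectively. Therefore

$$I(S)\ge |J|-1+Y-f(J)=|B|+Y-f(J).$$

Now (3) gives $f(J)\ge f(B)+Y$. Together with (5), this proves (4).

*Step 4 (Iteration).* Starting from $B=\emptyset$, apply (4) $n$ times. Dividing by $G$ and taking the infimum gives $\phi_t\ge n\rho\,\phi_{t+2}$. Since $2K-1\le T-3$,

$$1\ge\phi_1\ge(n\rho)^{K-1}\phi_{2K-1}\ge n^{K-1}\rho^K.$$

This is the stated bound. The special cases follow from $K\ge2$ and $K\ge(T-3)/2$. ∎

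*Remark.* The guarantee also vanishes if a rule may distinguish idle members from nonmembers, for example by using the community's size. Repeat Steps 1–3 with $G=1$, $|B'|=1$, and fresh households $s',u,B'$ for each added EV. Earlier helpers stay idle, as singletons in Step 2 and with $\{s\}\cup B$ in Step 3. Each added EV raises first-interval charging by at least $\rho^2$, so $\rho^2\lfloor(N-1)/4\rfloor\le1$.

### B. Proof of Proposition 1

*Step 1 (The low-price intervals).* Fix $S$ and a path. We construct a set $A\subseteq[T]$ that contains every export interval and no import interval, such that each pooled session receives exactly $\min\{D,|A\cap W|\}$ during $A$.

Proceed backward in time, and suppose membership in $A$ has been decided after $t$. For a pooled session $i$ present in $t$, let $e_i=d_i-c_i$, and let $a_i$ count the intervals of $A$ in its window after $t$. The induction hypothesis is that it receives $\min\{e_i,a_i\}$ in those intervals. Call the session

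- *early* if $c_i>0$ and $e_i<a_i$;
- *late* if $c_i<1$ and $e_i>a_i$.

If no session is early, excluding $t$ from $A$ preserves the hypothesis, because $\min\{e_i,a_i\}=\min\{d_i,a_i\}$. If no session is late, including $t$ preserves it, because $c_i+\min\{e_i,a_i\}=\min\{d_i,a_i+1\}$.

Both $e_i$ and $a_i$ lie in $[0,\tau_i-1]$. Hence an early session has $c_i>m_i$, a late session has $c_i<M_i$, and either kind has $\tau_i\ge2$. In an import interval, all pooled sessions charge $m_i$, so none is early and we exclude $t$. In an export interval, all charge $M_i$, so none is late and we include $t$.

For a balanced interval, it suffices to show that an early session $i$ and a late session $j$ cannot coexist. Their deadlines would differ by at most $\bar T-2$, and hence by at most one, since $\Gamma$ is narrow. Extending a window by one interval changes $2a-\tau$ by $\pm1$. Therefore

$$2a_i-\tau_i\le2a_j-\tau_j+1.$$

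Moving a small amount $\delta>0$ of charging from $i$ to $j$ is feasible. It raises $\varphi_{\tau_i}(e_i)$ by at most $(2a_i-\tau_i)\delta$ and lowers $\varphi_{\tau_j}(e_j)$ by at least $(2a_j+2-\tau_j)\delta$. The objective in Definition 3 falls by at least $\delta$, a contradiction.

*Step 2 (Payments).* Set $\psi_t=\pi^-$ on $A$ and $\psi_t=\pi^+$ elsewhere. Then $\psi_tz_{S,t}=P_{\boldsymbol\pi}(z_{S,t})$ for every $t$, which is budget balance.

No feasible schedule gives a session more than $\min\{D,|A\cap W|\}$ during $A$. Each pooled session's schedule therefore minimizes its cost at the prices $\psi$. Take $U\subseteq S$ and any feasible schedule for $U$, with net consumptions $z'$, in which unpooled sessions follow the stand-alone policy. Then

$$\sum_{i\in U}b_i\le\sum_t\psi_tz'_{U,t}\le\sum_tP_{\boldsymbol\pi}(z'_{U,t}).$$

Taking the schedule that $U$ produces under the pooling rule gives $\sum_{i\in U}b_i\le\mathcal C(U)$. Taking $U=S$ gives the optimality claim. Finally, for a single household, the pooling rule is the stand-alone policy. ∎

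### C. Proof of Theorem 2

*Part (a).* Stability follows from Proposition 1. Fix a schedule attaining $R^*(S)$. In each interval, divide its self-consumption among sessions in proportion to their charging. Let $r_j$ be the total assigned to session $j$, so that $\sum_jr_j=R^*(S)$.

Let pooled sessions follow this schedule, and let the others follow the stand-alone policy. The resulting self-consumption is at least $\sum_{j\text{ pooled}}r_j$. By Proposition 1, the pooling rule does at least as well. Each session is pooled with probability $2/\bar T$, which proves the guarantee. If $\bar T\le3$, then $\mathbb Z$ is narrow and all sessions can be pooled.

*Part (b).* Household $s$ generates one unit in interval 1. Each household $k\in[L]$, distinct from $s$, has a session with demand $k$ and window $\{1,\dots,2k\}$. On path $k$, every EV owner generates one unit in each interval of

$$A_k=\big((\{2,4,\dots,2L\}\setminus\{2k\})\cup\{2k+1\}\big)\cap[2L].$$

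The window of each $j\ne k$ contains exactly $j$ of these intervals, and the window of $k$ contains $k-1$. Standing alone, household $k$ imports one unit and all others import nothing.

The pair $\{s,k\}$ charges some $y_k\le1$ in interval 1. The continuation with no later generation shows that $\mathbb Ey_k\ge\rho$. On path $k$, Lemma 1(a) then gives

$$\mathbb EI(\{s,k\})\le1-\mathbb Ey_k\le1-\rho.$$

Let the full community $S=\{s\}\cup[L]$ charge $x_1,\dots,x_L$ in interval 1, with sum $X$. These amounts are the same on all $L$ paths. On path $k$, EV $k$ must receive at least $1-x_k$ in intervals without any generation. Thus $I(S)\ge(X-1)^++1-x_k$. The average of this bound over $k$ is

$$1+(X-1)^+-X/L\ge1-1/L.$$

So $\mathbb EI(S)\ge1-1/L$ on some path $k$. On that path, the pair saves at least $\rho$ units of import, while all of $S$ saves at most $1/L$. Applying (3) in expectation to the pair and the remaining singletons gives $\rho\le1/L$. ∎

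### D. Proof of Theorem 3

Statement 2 immediately implies statement 3.

*Step 1 (Statement 3 implies statement 1).* Since $\mathcal F$ contains the singletons, (2) and Lemma 1 hold for every community in $\mathcal F$. Condition (3) holds for partitions of $[N]$ into sets of $\mathcal F$.

Suppose $U_1,U_2\in\mathcal F$ are neither nested nor disjoint. Label households so that $s\in U_1\cap U_2$, $1\in U_1\setminus U_2$, and $2\in U_2\setminus U_1$. Use the two paths from the proof of Theorem 2(b) with $L=2$, but let $s$ generate $3/2$.

On path $k$, community $U_k$ charges EV $k$ by one unit in interval 1. By Lemma 1(a), it imports nothing. The singletons outside $U_k$ also import nothing. Hence $[N]$ imports nothing on either path. This requires both $x_1=x_2=1$ and $x_1+x_2\le3/2$, a contradiction.

*Step 2 (The nested rule).* Let $\mathcal F$ be laminar. It forms a tree in which the children of a set partition it. Omit the time index, and write $[\kappa]_U$ for the projection of $\kappa$ onto the range $[m_U-g_U,\,M_U-g_U]$.

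The root is assigned net consumption $[0]_{[N]}$. A node assigned $z_U$ assigns $[\kappa]_V$ to each child $V$, with a common level $\kappa$ chosen so that these amounts sum to $z_U$. Such a level exists by continuity, and the amounts are unique by monotonicity. Every member's charging is nondecreasing in the amount assigned to the node.

This is a three-zone rule. When all households outside $S\in\mathcal F$ are idle, it reduces to the same procedure with root $S$.

*Step 3 (Sensitivity).* Fix a path. Let $F_t^S(\boldsymbol d)$ be the import of $S\in\mathcal F$ from $t$ onward, starting with remaining demands $\boldsymbol d$. New arrivals are suppressed in the notation. We claim that, for feasible $\tilde{\boldsymbol d}\ge\boldsymbol d$,

$$0\le F_t^S(\tilde{\boldsymbol d})-F_t^S(\boldsymbol d)\le\sum_i(\tilde d_i-d_i).\tag{6}$$

It suffices to raise one coordinate $d_i$ by $\delta$. Tildes denote the new quantities. Both $m_i$ and $M_i$ rise by amounts in $[0,\delta]$, so $\eta:=\tilde c_S-c_S\ge0$. We first show that

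$$\tilde c_i\le c_i+\delta,\qquad \tilde c_j\le c_j\quad(j\ne i).\tag{7}$$

Descend from $S$ toward $\{i\}$. We maintain that the current node $U$ receives its old and new amounts from levels $\kappa$ and $\tilde\kappa$ with $\tilde\kappa\le\kappa$. At $S$, both levels are zero. There are three cases.

- If $\tilde z_U$ is at the lower end of its range, all members of $U$ now charge their minimum, and (7) holds on $U$.
- If $z_U$ is at the upper end of its range, all members of $U$ previously charged their maximum, and (7) again holds on $U$.
- Otherwise, $\tilde z_U\le\tilde\kappa\le\kappa\le z_U$. If $U=\{i\}$, we are done. If not, the children's ranges have only moved upward while their total has not increased, so their new level can be chosen no higher than the old one. Children not containing $i$ receive no more than before and satisfy (7). Continue with the child containing $i$.

By (7), the demands carried into $t+1$ increase coordinatewise, by $\delta-\eta$ in total. The current import increases by an amount in $[0,\eta]$. Backward induction on $t$ proves (6).

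*Step 4 (Statement 1 implies statement 2).* Fix a nonsingleton $S\in\mathcal F$, and let $F_t=\sum_VF_t^V$, summed over its children. At a state reached by $S$, let $\boldsymbol c$ be its action. Let $\boldsymbol c'$ be the action the children would take separately, with total net consumption $z'=\sum_V[0]_V$. Since $z'$ lies in the range of $S$, the amount $z_S=[0]_S$ lies between $0$ and $z'$.

If $z'\ge0$, then $\boldsymbol c\le\boldsymbol c'$, with total difference $z'-z_S$. If $z'<0$, then $\boldsymbol c\ge\boldsymbol c'$ and $z_S\le0$. In both cases, (6) gives

$$z_S^++F_{t+1}(\boldsymbol d-\boldsymbol c)\le(z')^++F_{t+1}(\boldsymbol d-\boldsymbol c')\le F_t(\boldsymbol d).$$

Summing over $t$ yields $I(S)\le\sum_VI(V)$, and hence $\mathcal C(S)\le\sum_V\mathcal C(V)$.

Define payments from the leaves upward. A singleton pays its own bill. In $S$, each member pays what it would pay in its child community, less an equal share of $\sum_V\mathcal C(V)-\mathcal C(S)$. These payments sum to $\mathcal C(S)$, and no member's payment increases on moving up the tree. The rule is therefore $\mathcal F$-stable.

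*Step 5 (Guarantee).* We adapt the standard argument for greedy matching. Let $A$ be the set of export intervals of a three-zone rule. Outside $A$, the rule self-consumes $g_{S,t}^+$, the most possible. Thus

$$R^*(S)\le R(S)+\sum_{\text{sessions}}\min\{D,|A\cap W|\}.$$

A session that is never charged in an import interval receives all of $D$ in intervals without imports. Any other session receives $m_{i,t}>0$ in some import interval $t$. It was unfinished until then, so it received one unit in every earlier interval of $A\cap W$. It has no slack afterward, so it also receives one unit in every later such interval.

Every session therefore receives at least $\min\{D,|A\cap W|\}$ in intervals without imports. All of that charging is self-consumed, so $R^*(S)\le2R(S)$. ∎
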